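# A Short Proof of the Covering Number Bound for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guo, Bartlett, Shawe-Taylor, and Williamson bounded the covering numbers of support vector (SV) machines by an explicit function of the eigenvalues of the kernel. Their proof factors the hypothesis class through a scaling operator, quotes a theorem on the entropy numbers of diagonal operators, and solves the resulting minimax problem. We prove the bound directly, in about half a page, from the intermediate value theorem, one comparison of volumes, and the Cauchy–Schwarz inequality. The constant improves from $6$ to $3\sqrt2$, and one cover, drawn from the class itself, serves for all samples. An example shows that for every sequence of eigenvalues the bound is attained up to an absolute constant.**

***Index Terms*—Covering numbers, effective dimension, kernel machines, reverse water-filling, support vector (SV) machines.**

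## I. Introduction

Support vector (SV) machines choose a linear function of bounded norm in the feature space of a kernel. Their generalization error can be controlled through the covering numbers of this class of functions, so it is useful to know how those numbers depend on the kernel.

Williamson, Smola, and Schölkopf [11] related the covering numbers to the eigenvalues of the kernel, by a bound that involves an infimum over sequences and a supremum over dimensions. Guo, Bartlett, Shawe-Taylor, and Williamson [7] carried out this optimization and obtained a closed formula. The purpose of this paper is to reach their formula without posing the optimization problem, and without the operator theory that leads to it.

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $k$ be a Mercer kernel on $\mathcal X$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge0$, $\lambda_1>0$, and normalized eigenfunctions $\psi_i$ (see Section II). The feature map is $\Phi(x)=(\sqrt{\lambda_i}\,\psi_i(x))_i$, and the SV class with weight bound $R>0$ is

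$$\mathcal F_R:=\{f_w:\|w\|_{\ell_2}\le R\},\qquad f_w(x):=\langle w,\Phi(x)\rangle=\sum_i w_i\sqrt{\lambda_i}\,\psi_i(x).$$

For a sample $X^m=(x_1,\dots,x_m)\in\mathcal X^m$, the covering number $\mathcal N(\epsilon,\mathcal F_R,\ell_\infty^{X^m})$ is the least number of closed balls of radius $\epsilon$, in the distance $\max_s|f(x_s)-g(x_s)|$, that cover $\mathcal F_R$.

*Theorem 1 (Main Result):* Suppose that

$$C_k:=\sup_i\,\sup_{x\in\mathcal X}|\psi_i(x)|<\infty.\tag{1}$$

For every integer $n\ge1$, the minimum

$$j^*=\min\left\{j\ge1:\ \lambda_{j+1}<\left(\frac{\lambda_1\cdots\lambda_j}{n^2}\right)^{1/j}\right\}\tag{2}$$

exists. Put

$$\epsilon_n^*=6RC_k\sqrt{j^*\left(\frac{\lambda_1\cdots\lambda_{j^*}}{n^2}\right)^{1/j^*}+\sum_{i>j^*}\lambda_i}.\tag{3}$$

Then there are at most $n$ functions in $\mathcal F_R$ such that every $f\in\mathcal F_R$ is within $\epsilon_n^*/\sqrt2$ of one of them, uniformly on $\mathcal X$. In particular, for every $m$,

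$$\sup_{X^m\in\mathcal X^m}\mathcal N\left(\epsilon_n^*,\mathcal F_R,\ell_\infty^{X^m}\right)\le n.\tag{4}$$

The existence of $j^*$ together with (4) is [7, Theorem 1].

The idea of the proof is to work with a level $\theta$ in place of the index $j^*$, and to split each eigenvalue as

$$\lambda_i=\max(1,\lambda_i/\theta)\cdot\min(\lambda_i,\theta).$$

At the right level, the *product* of the first factors is $n^2$, and it counts the centers of a cover. The *sum* of the second factors is the expression under the root in (3), and it gives the radius. The effective dimension $j^*$ is then the number of eigenvalues that are at least $\theta$.

Section II fixes conventions and describes the earlier proof. Section III contains the entire proof of Theorem 1. Section IV gives an example, and Section V concludes. The appendices prove two optimality statements, neither of which is needed for Theorem 1.

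## II. Definitions and Previous Results

All spaces are real, and $U$ is the closed unit ball of $\ell_2$. As in [7], a *Mercer kernel* is a bounded symmetric kernel whose integral operator on $L_2(\mathcal X)$ is positive and has continuous eigenfunctions for its nonzero eigenvalues. Mercer's theorem, in the form quoted in [7, Theorem 2], gives $\sum_i\lambda_i<\infty$ and the expansion $k(x,y)=\sum_i\lambda_i\psi_i(x)\psi_i(y)$. The expansion serves only to identify $\Phi$ as the feature map. If $k$ has finite rank, we pad the sequences with $\lambda_i=0$ and $\psi_i=0$.

The bound (1) is read pointwise, as it must be in [7] too, since the sample points are arbitrary. It agrees with the essential supremum when $\mathcal X$ is the support of the measure. Under (1), $\Phi(x)\in\ell_2$ for every $x$.

The earlier proof rests on the following two results. We state them for comparison and use neither.

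*Theorem 2 (Gordon, König, and Schütt [6, Proposition 1.7]):* Let $a_1\ge a_2\ge\cdots\ge0$, and let $A$ be the operator on $\ell_2$ with diagonal $(a_i)_i$. Let $\epsilon_n(A)$ be the infimum of the radii at which $n$ balls cover $A(U)$. Then

$$\epsilon_n(A)\le6\sup_j\,(a_1\cdots a_j/n)^{1/j}.$$

*Theorem 3 (Williamson, Smola, and Schölkopf [11]):* If also $a_i>0$ for all $i$, then on any sample the $n$th entropy number of $\mathcal F_R$ is at most $RC_k\left(\sum_i\lambda_i/a_i^2\right)^{1/2}\epsilon_n(A)$.

These leave the problem of minimizing

$$M(a):=\left(\sum_i\frac{\lambda_i}{a_i^2}\right)\sup_j\left(\frac{a_1\cdots a_j}{n}\right)^{2/j},\tag{5}$$

which is solved in [7]. The longest part of that solution shows that the proposed sequence is optimal, and it can be omitted if one wants only (4). What remains is the shortest earlier proof we know. It consists of Theorems 2 and 3 with their proofs, a limiting argument for the existence of $j^*$, and a verification in two cases that the supremum in (5) is attained at $j^*$. In the proof below, no operators, entropy numbers, or supremum over dimensions occur, and one scalar equation supplies everything needed about $j^*$.

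The individual tools are not new.

- Truncating an ellipsoid and comparing volumes goes back to Kolmogorov and Tikhomirov [8], and is also how Theorem 2 is proved (see [2, Proposition 1.3.2]). Lemma 5 is a Euclidean version of that argument. Later developments include [1], [4], [5], and, for kernel classes, [10].
- The weighted Cauchy–Schwarz inequality is the idea behind Theorem 3. Our weights are, up to normalization, the squares of the sequence found in [7].
- The choice of $\theta$ is reverse water-filling from rate distortion theory [3, Section 10.3.3]. The logarithm of the product that defines it appears in the entropy bounds of [4] and [10].

Our contribution is to recognize (2) and (3) as water-filling formulas and to obtain from this a direct proof with a smaller constant.

## III. The Choice of the Level and the Centers

This section proves Theorem 1. Step One chooses the level, Step Two chooses the centers, and Step Three bounds the error.

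### Step One

*Lemma 4:* The minimum (2) exists, and there is a $\theta>0$ such that

$$\prod_i\max(1,\lambda_i/\theta)=n^2,\qquad \epsilon_n^*=6RC_k\sqrt{\sum_i\min(\lambda_i,\theta)}.\tag{6}$$

*Proof:* Since $\lambda_i\to0$, the product $\prod_i\max(1,\lambda_i/t)$ has locally only finitely many factors other than $1$, so it is continuous in $t>0$. It equals $1$ at $t=\lambda_1$ and tends to infinity as $t\downarrow0$. Hence it equals $n^2$ at some $\theta\in(0,\lambda_1]$.

Let $J\ge1$ be the number of $i$ with $\lambda_i\ge\theta$. Then $\prod_{i\le j}(\lambda_i/\theta)\le n^2$ for all $j$, with equality at $j=J$. That is,

$$(\lambda_1\cdots\lambda_j/n^2)^{1/j}\le\theta,\qquad\text{with equality at }j=J.$$

As $\lambda_{j+1}\ge\theta$ for $j<J$ and $\lambda_{J+1}<\theta$, the inequality in (2) first holds at $j=J$. So $j^*=J$, and the expression under the root in (3) is $J\theta+\sum_{i>J}\lambda_i=\sum_i\min(\lambda_i,\theta)$. □

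### Step Two

*Lemma 5:* Let $b_1\ge b_2\ge\cdots\ge1$ satisfy $\prod_ib_i\le n^2$. There is a set $V\subset U$ of at most $n$ points such that every $w\in U$ has a $v\in V$ with

$$\sum_ib_i(w_i-v_i)^2\le18.$$

*Proof:* Let $r$ be the (finite) number of $i$ with $b_i>9$. If $r=0$, take $V=\{0\}$. Otherwise let $B$ be the unit ball of $\mathbb R^r$, viewed as the first $r$ coordinates of $\ell_2$, and let

$$E:=\Big\{u\in\mathbb R^r:\ \sum_{i\le r}b_iu_i^2\le9\Big\}\subset B.$$

Each translate $v+\frac12E$ with $v\in B$ lies in $\frac32B$ and fills the fraction $(b_1\cdots b_r)^{-1/2}\ge1/n$ of its volume. So at most $n$ such translates can be pairwise disjoint. Let $V$ be the set of centers of a maximal disjoint family.

Given $w\in U$, put $w'=(w_1,\dots,w_r)\in B$. By maximality, $w'+\frac12E$ meets $v+\frac12E$ for some $v\in V$, so $w'-v\in E$. The terms with $i\le r$ therefore sum to at most $9$. The others sum to $\sum_{i>r}b_iw_i^2\le9$. □

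### Step Three

Take $\theta$ from Lemma 4 and apply Lemma 5 with $b_i:=\max(1,\lambda_i/\theta)$, noting that $\lambda_i/b_i=\min(\lambda_i,\theta)$. Every member of $\mathcal F_R$ is $f_{Rw}$ for some $w\in U$. For the corresponding $v\in V$ and every $x\in\mathcal X$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}|f_{Rw}(x)-f_{Rv}(x)|^2&\le R^2\sum_ib_i(w_i-v_i)^2\;\sum_i\frac{\lambda_i}{b_i}\,\psi_i(x)^2\\&\le18R^2C_k^2\sum_i\min(\lambda_i,\theta)=\frac{(\epsilon_n^*)^2}{2}.\end{aligned}$$

Thus $\{f_{Rv}:v\in V\}$ is the required cover, and Theorem 1 is proved. □

## IV. Example

The following kernel shows that the argument loses at most a constant factor. Take any summable sequence $\lambda_1\ge\lambda_2\ge\cdots\ge0$ with $\lambda_1>0$, and on $\mathcal X=[0,1]$ define

$$k(x,y)=2\sum_i\lambda_i\cos(2\pi3^ix)\cos(2\pi3^iy).\tag{7}$$

This is a Mercer kernel with eigenvalues $\lambda_i$, eigenfunctions $\sqrt2\cos(2\pi3^ix)$, and $C_k=\sqrt2$.

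*Proposition 6:* For the kernel (7), if $\mathcal N(\epsilon,\mathcal F_R,\ell_\infty^{X^m})\le n$ for all $m$ and all $X^m$, then $\epsilon\ge\epsilon_n^*/(24e)$.

The proof is in Appendix B. For this kernel the problem is equivalent, up to constants, to estimating the entropy numbers of a diagonal operator from $\ell_2$ to $\ell_1$. Matching bounds for such operators were obtained in [5] and [9] under regularity conditions on the diagonal. Proposition 6 needs no such condition.

## V. Conclusion

The bound of [7] follows from one volume comparison once the eigenvalues are split at the water-filling level. The same splitting reduces the optimality proof in [7] to a few lines (Appendix A).

Orthonormality of the $\psi_i$ was never used. The proof therefore also covers the variant mentioned in [7] in which (1) may fail. Whenever the numbers $l_i=\lambda_i\sup_x\psi_i(x)^2$ are summable, one rescales each nonzero $\psi_i$ to have supremum norm $1$, and Theorem 1 holds with the decreasing rearrangement of $(l_i)_i$ in place of $(\lambda_i)_i$ and with $1$ in place of $C_k$. We do not claim that the constant $3\sqrt2$ is optimal.

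## Appendix A: Proof That the Weights Cannot Be Improved

In both appendices, $\theta$ and $b_i$ are as in Step Three, $\mu_i:=\min(\lambda_i,\theta)$, and $D:=\sum_i\mu_i$. The next statement is the solution of the minimax problem in [7, Theorem 5, Lemmas 12 and 14].

*Proposition 7:* Every positive sequence $a$ satisfies $M(a)\ge D$, with equality for $a_i=\sqrt{b_i}$.

*Proof:* For $a_i=\sqrt{b_i}$, the supremum in (5) is $1$ and the sum is $D$. For general $a$ we may assume that the supremum is finite and, by scaling, that it is $1$. Then $a_1\cdots a_j\le n$ for all $j$.

Put $z_i=b_i/a_i^2$. For $j\ge j^*$ we have $z_1\cdots z_j\ge1$, so $z_1+\cdots+z_j\ge j$ by the arithmetic–geometric mean inequality. The sequence $(\mu_i)_i$ is nonincreasing, tends to zero, and is constant for $i\le j^*$. Rearranging nonnegative terms gives

$$M(a)=\sum_i\mu_iz_i=\sum_{j\ge j^*}(\mu_j-\mu_{j+1})\sum_{i\le j}z_i\ge\sum_{j\ge j^*}(\mu_j-\mu_{j+1})\,j=D.\qquad\square$$

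## Appendix B: Proof of Proposition 6

By scaling, let $R=1$. Put $\rho(w,v):=\sum_i\sqrt{\lambda_i}\,|w_i-v_i|$ and $\eta:=4\epsilon/C_k$.

### Step One

We first pass to the metric $\rho$, using the classical Riesz product proof of Sidon's inequality [12]. For $c\in\ell_1$, the function $\prod_{i\le N}(1+\operatorname{sgn}(c_i)\cos(2\pi3^ix))$ is nonnegative. Balanced ternary expansions are unique, so its integral over $[0,1]$ is $1$, and its integral against $\sum_ic_i\cos(2\pi3^ix)$ is $\frac12\sum_{i\le N}|c_i|$. Letting $N\to\infty$ shows that

$$\sup_x|f_w(x)-f_v(x)|\ge\tfrac12C_k\,\rho(w,v).$$

Suppose $n+1$ points of $U$ had pairwise $\rho$-distances above $\eta$. On a sample containing one suitable point for each pair, their functions would be pairwise more than $2\epsilon$ apart, contrary to the hypothesis. A maximal separated set $V\subset U$ thus has at most $n$ points, and every $w\in U$ has $\rho(w,v)\le\eta$ for some $v\in V$.

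### Step Two

We now use an exponential moment, as in converse theorems of rate distortion theory. Let the $\xi_i$ be independent and uniform on $[-1,1]$, and put $w_i=\xi_i\sqrt{\mu_i/D}$, so that $w\in U$. For all $\alpha>0$ and $y\in\mathbb R$,

$$\mathbb E\,e^{-\alpha|\xi_i-y|}\le\tfrac12\int_{\mathbb R}e^{-\alpha|u|}\,du=1/\alpha.\tag{8}$$

Set $t=e\sqrt D/\theta$ and $s_i=\sqrt{\lambda_i\mu_i}/\theta$. For fixed $v$, we have $t\rho(w,v)=\sum_ies_i|\xi_i-y_i|$ with nonrandom $y_i$. We claim that

$$\mathbb E\exp(-es_i|\xi_i-y_i|)\le e^{-\mu_i/\theta}/\sqrt{b_i}.$$

For $i\le j^*$ this is (8), since $s_i=\sqrt{b_i}$ and $\mu_i=\theta$. For $i>j^*$ we have $b_i=1$ and $s_i=\mu_i/\theta<1$. Jensen's inequality and (8) then bound the left side by $(\mathbb E\exp(-e|\xi_i-y_i|))^{s_i}\le e^{-s_i}$.

By independence and (6), $\mathbb E\,e^{-t\rho(w,v)}\le e^{-D/\theta}/n$. Summing over $V$ gives

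$$e^{-t\eta}\le\sum_{v\in V}\mathbb E\,e^{-t\rho(w,v)}\le e^{-D/\theta}.$$

Hence $\eta\ge\sqrt D/e$, that is, $\epsilon\ge C_k\sqrt D/(4e)=\epsilon_n^*/(24e)$. □
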